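# A short proof of asymptotic normality for the integrated square error with martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Ye and Zhang stated a central limit theorem for the integrated square error of a linear regression estimator. Their errors are martingale differences with nonrandom conditional variances and bounded conditional moments of some order $p\in(2,4]$. We give a short proof by Lindeberg's replacement method, which needs neither a martingale central limit theorem nor Burkholder's inequality. We also observe that their assumptions on the weights contradict one another, so that the printed theorem is vacuous. Our proof does not use this contradiction. It gives the same conclusion, for the same errors, under weaker conditions on the weights and the bias, and these conditions can be met for every $p\in(2,4]$.

2020 *Mathematics Subject Classification.* Primary 60F05; Secondary 62G08.

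*Keywords.* Integrated square error; fixed design; martingale differences; quadratic forms; Lindeberg's method.

## 1. Introduction

Suppose that we observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at nonrandom points $x_i\in[0,1]$, with centred errors $\varepsilon_i$. Nonrandom weight functions $W_1,\dots,W_n$ define an estimator of $f$ and its integrated square error,

$$\hat f_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad I_n=\int_0^1(\hat f_n(x)-f(x))^2\,dx.$$

Hall [6] used martingale methods to obtain limit theorems for the integrated square error of kernel regression estimators. Ioannides [7] considered general weights and independent identically distributed errors. Miao, Ye and Zhang [9] passed to martingale difference errors. Their central limit theorem [9, Theorem 2.2] is the subject of this note, and theirs is the only proof of it that we know. Related limit theorems for quadratic forms are due to de Jong [2] for independent variables, and to Giraitis, Taniguchi and Taqqu [4] for martingale differences.

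Our method is that of Lindeberg [8]: replace the variables by Gaussian ones, one at a time. Comparison with the Gaussian case was developed for quadratic and multilinear forms in independent variables by Rotar' [11, 12] and by Götze and Tikhomirov [5]. The two arguments closest to ours are those of Mossel, O'Donnell and Oleszkiewicz [10] and of Chatterjee [1]. The first treats multilinear polynomials in independent variables with moments of order $q\in(2,3]$. The second allows dependence by comparing conditional moments, but requires third moments and bounded derivatives.

In this note we combine these two ideas and apply them to the whole quadratic part of $I_n$, including its diagonal. After the replacement, a rotation turns that part into a sum of independent variables. There is then no random conditional variance to control, which is the longest step in [9].

Section 2 contains the assumptions, the theorems and an example, and Section 3 contains the proofs. The design, weights, errors, variances and $\sigma$-fields may all depend on $n$. The letter $C$ stands for constants independent of $n$, and $\mathrm i=\sqrt{-1}$. As in [9], the integral defining $I_n$ is unweighted. In Theorem 2.3 a weight would only change the inner product.

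## 2. Main results

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,1]$, and put

$$k_{i,j}=\langle W_i,W_j\rangle,\qquad u_n=\sum_{j<i}k_{i,j}^2,\qquad b_n=E\hat f_n-f,\qquad d_i=\langle W_i,b_n\rangle .$$

The Gram matrix $K=(k_{i,j})$ is positive semidefinite. We write $\lambda_n$ for its largest eigenvalue and $\tau_n$ for its trace. The assumptions of [9] are as follows.

**(A)** For each $n$, $(\varepsilon_i,\mathcal F_i)_{1\le i\le n}$ is a martingale difference sequence. For some $2<p\le4$ and some nonrandom $\sigma_i>0$, almost surely

$$E(|\varepsilon_i|^p\mid\mathcal F_{i-1})\le C,\qquad E(\varepsilon_i^2\mid\mathcal F_{i-1})=\sigma_i^2\le C.$$

**(B)** The numbers $h=h_n>0$ satisfy $h\to0$ and $nh^{3/2}\to\infty$.

**(C)** The function $f$ is Lipschitz on $[0,1]$.

**(D)** With $\delta_n=n^{-1/2}h^{-1}$, and uniformly in $x\in[0,1]$:

- (i) $\max_i|W_i(x)|\le C/(nh)$;
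- (ii) $\sum_i|W_i(x)|\le C$;
- (iii) $\sum_iW_i(x)-1=O(\delta_n)$;
- (iv) $\sum_i|W_i(x)|\,|f(x_i)-f(x)|\,I(|x_i-x|>\delta_n)=O(\delta_n)$;
- (v) $u_n^{-1}\sum_{j<i}\sigma_i^2\sigma_j^2k_{i,j}^2\to\sigma^2$ for some $\sigma^2>0$;
- (vi) $u_nn^2h^3\to\infty$.

**Remark 2.1.** *These assumptions cannot all hold.* By D(i) and D(ii),

$$\tau_n=\int_0^1\sum_iW_i^2(x)\,dx\le\frac C{nh}. \tag{2.1}$$

Since $k_{i,j}^2\le k_{i,i}k_{j,j}$, we have $u_n\le\tau_n^2$. Hence $u_nn^2h^3\le Ch\to0$, contrary to D(vi).

We therefore introduce a condition that takes the place of (B), (C) and every part of (D) except D(v). From now on, $q=\min(p,3)$.

**(E)** The functions $f$ and $W_i$ belong to $L^2[0,1]$, $u_n>0$ for large $n$, and

$$\text{(i)}\ \ \frac{\lambda_n}{\sqrt{u_n}}\to0,\qquad\text{(ii)}\ \ \sum_{i=1}^n\Big(\frac{k_{i,i}}{\sqrt{u_n}}\Big)^{q/2}\to0,\qquad\text{(iii)}\ \ \frac1{u_n}\sum_{i=1}^nd_i^2\to0.$$

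We state the theorem of [9] first, and then the stronger theorem from which we derive it.

**Theorem 2.2** ([9, Theorem 2.2]). *Assumptions (A)–(D) imply*

$$\frac{I_n-EI_n}{\sqrt{u_n}}\xrightarrow{d}N(0,4\sigma^2). \tag{2.2}$$

**Theorem 2.3.** *Assumptions (A), D(v) and (E) imply (2.2).*

**Remark 2.4.** Formally, Remark 2.1 is already a complete proof of Theorem 2.2, but it gives no information about any estimator. For this reason we prove Theorem 2.3 and then check (E) directly, using D(vi) only as a lower bound for $u_n$, as is done in [9]. Remark 2.1 concerns the assumptions printed in [9], and we make no claim about those of [7].

**Remark 2.5.** *The assumptions of Theorem 2.3 can be met for every $p\in(2,4]$.* Assume (C), and assume (A) with all $\sigma_i=1$, so that D(v) holds with $\sigma^2=1$. Take $x_i=i/n$ and integers $m\to\infty$ with $m=o(n^{2-4/q})$. In particular $m=o(n)$.

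Divide $\{1,\dots,n\}$ into $m$ consecutive blocks $B_r$ whose sizes $n_r$ differ by at most one. Let $J_r=\bigcup_{i\in B_r}((i-1)/n,i/n]$, with $0$ added to $J_1$. The regressogram has the weights $W_i(x)=I(x\in J_r)/n_r$ for $i\in B_r$. Then $k_{i,j}=1/(nn_r)$ for $i,j\in B_r$, and $k_{i,j}=0$ for indices in different blocks. Consequently

$$\lambda_n=\frac1n,\qquad u_n=\frac1{2n^2}\sum_{r=1}^m\Big(1-\frac1{n_r}\Big)\sim\frac m{2n^2}.$$

By (C), for $i\in B_r$,

$$d_i=\frac1{n_r}\Big(\frac1n\sum_{j\in B_r}f(x_j)-\int_{J_r}f(x)\,dx\Big)=O(n^{-2}).$$

The three quantities in (E) are thus $O(m^{-1/2})$, $O(n^{1-q/2}m^{q/4})$ and $O(1/(nm))$, and all tend to zero. Theorem 2.3 gives $nm^{-1/2}(I_n-EI_n)\xrightarrow{d}N(0,2)$.

**Remark 2.6.** The proof in [9] quotes the martingale central limit theorem and martingale moment inequalities for exponents on both sides of $2$. It makes separate estimates for a conditional Lindeberg sum, for two parts $U_{n1},U_{n2}$ of a conditional variance, and for the diagonal. Lemma 3.2 below replaces all four estimates, and the only central limit theorem we quote is Lyapunov's, for independent summands.

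The estimate of $U_{n2}$ in [9] also depends on D(vi). It bounds the $L^p$ norm of $U_{n2}$ by a multiple of $\sum_i(\sum_{j<l<i}k_{i,j}^2k_{i,l}^2)^{1/2}$, which then has to be $o(u_n)$. In Remark 2.5 this sum is asymptotic to $u_n/\sqrt2$, so that estimate does not yield Theorem 2.3.

## 3. Proofs of main results

Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$. Since $\hat f_n-f=\sum_i\varepsilon_iW_i+b_n$,

$$I_n=\varepsilon^TK\varepsilon+2\sum_{i=1}^nd_i\varepsilon_i+\|b_n\|^2. \tag{3.1}$$

We need one moment bound. It is well known, as is the idea of proving such bounds by Taylor's formula (see [3]).

**Lemma 3.1.** *Let $2<q\le3$, and let $(X_j,\mathcal G_j)$ be a finite martingale difference sequence with $E(|X_j|^q\mid\mathcal G_{j-1})\le M$ a.s., where $M$ is a constant. For all real numbers $c_j$,*

$$E\Big|\sum_jc_jX_j\Big|^q\le6M\Big(\sum_jc_j^2\Big)^{q/2}.$$

*Proof.* By scaling, assume $M=\sum_jc_j^2=1$. Put $S_j=\sum_{l\le j}c_lX_l$. Then $E(X_j^2\mid\mathcal G_{j-1})\le1$, so $ES_j^2\le1$ and hence $E|S_j|^{q-2}\le1$. Taylor's formula gives

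$$|y+z|^q\le|y|^q+q|y|^{q-2}yz+3\big(|y|^{q-2}z^2+|z|^q\big).$$

Take $y=S_{j-1}$ and $z=c_jX_j$. The term linear in $z$ has mean zero, so $E|S_j|^q-E|S_{j-1}|^q\le6c_j^2$. Now sum over $j$. □

**Lemma 3.2.** *Assume (A), and let $g=(g_1,\dots,g_n)^T$ have independent coordinates $g_j\sim N(0,\sigma_j^2)$. Let $Q(z)=z^THz$, where $H=(a_{j,l})$ is a nonrandom symmetric matrix with eigenvalues in $[0,1]$. For each real $t$ there is a constant $C_t$, independent of $n$ and $H$, such that*

$$\big|Ee^{\mathrm itQ(\varepsilon)}-Ee^{\mathrm itQ(g)}\big|\le C_t\sum_{j=1}^na_{j,j}^{q/2}.$$

*Proof.* For real $s$ and $v$,

$$\big|e^{\mathrm i(s+v)}-1-\mathrm i(s+v)+s^2/2\big|\le5\big(|s|^q+|v|^{q/2}\big). \tag{3.2}$$

To see this, put $r=\max(|s|,|v|^{1/2})$. If $r\le1$, the left side is at most $|s+v|^3/6+|sv|+v^2/2\le3r^3$. If $r>1$, it is at most $5r^2$ by the triangle inequality. In both cases it is at most $5r^q$.

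Take $g$ independent of $\mathcal F_n$. By (A), there is a constant $M$, independent of $n$, that bounds all $E(|\varepsilon_j|^q\mid\mathcal F_{j-1})$ and $E|g_j|^q$. Set

$$\varphi_j=E\exp\{\mathrm itQ(\varepsilon_1,\dots,\varepsilon_j,g_{j+1},\dots,g_n)\},\qquad 0\le j\le n.$$

We must bound $|\varphi_n-\varphi_0|$. Fix $j\ge1$ and write

$$tQ(\varepsilon_1,\dots,\varepsilon_{j-1},z,g_{j+1},\dots,g_n)=R+Lz+ta_{j,j}z^2,$$

where

$$L=2t\Big(\sum_{l<j}a_{j,l}\varepsilon_l+\sum_{l>j}a_{j,l}g_l\Big).$$

The real variables $R$ and $L$ are measurable with respect to $\mathcal H=\mathcal F_{j-1}\vee\sigma(g_l:l>j)$. Given $\mathcal H$, each of $\varepsilon_j$ and $g_j$ has mean $0$, variance $\sigma_j^2$ and $q$th absolute moment at most $M$. Hence the polynomial

$$e^{\mathrm iR}\big(1+\mathrm i(Lz+ta_{j,j}z^2)-L^2z^2/2\big)$$

has the same expectation at $z=\varepsilon_j$ as at $z=g_j$. Applying (3.2) with $s=Lz$ and $v=ta_{j,j}z^2$ at these two points, we get

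$$|\varphi_j-\varphi_{j-1}|\le10M\big(E|L|^q+|ta_{j,j}|^{q/2}\big).$$

Lemma 3.1 applies to the martingale difference sequence $\varepsilon_1,\dots,\varepsilon_{j-1},g_{j+1},\dots,g_n$. Moreover $\sum_la_{j,l}^2\le a_{j,j}$, because $H-H^2$ is positive semidefinite. Therefore $E|L|^q\le6M|2t|^qa_{j,j}^{q/2}$, and summing over $j$ completes the proof. □

*Proof of Theorem 2.3.* Let $Q(z)=z^TKz/\sqrt{u_n}$, and let $g$ be as in Lemma 3.2. The middle term of (3.1) has mean zero and variance $4\sum_id_i^2\sigma_i^2$, which is $o(u_n)$ by E(iii). So it suffices to show that $Q(\varepsilon)-EQ(\varepsilon)\xrightarrow{d}N(0,4\sigma^2)$.

By E(i), Lemma 3.2 applies for large $n$, and by E(ii) its bound tends to zero. Also $EQ(\varepsilon)=EQ(g)$, since the centred vectors $\varepsilon$ and $g$ have the same covariance matrix. By Lévy's continuity theorem we may therefore replace $\varepsilon$ by $g$.

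Let $\mu_1,\dots,\mu_n$ be the eigenvalues of the matrix $(\sigma_i\sigma_jk_{i,j}/\sqrt{u_n})$. An orthogonal change of variables gives

$$Q(g)-EQ(g)=\sum_{j=1}^n\mu_j(\xi_j^2-1),$$

with independent standard normal $\xi_j$. The variance of this sum is

$$2\sum_j\mu_j^2=\frac4{u_n}\sum_{j<i}\sigma_i^2\sigma_j^2k_{i,j}^2+\frac2{u_n}\sum_i\sigma_i^4k_{i,i}^2\longrightarrow4\sigma^2,$$

by D(v) and E(ii), since $q/2\le2$. Finally, $0\le\mu_j\le C\lambda_n/\sqrt{u_n}\to0$, so $\sum_j\mu_j^3\to0$. Lyapunov's theorem now gives the required limit. □

*Proof of Theorem 2.2.* We check (E). The functions $f$ and $W_i$ are bounded, and $u_n>0$ for large $n$ by D(vi). Uniformly in $x$,

$$|b_n(x)|\le\sum_i|W_i(x)|\,|f(x_i)-f(x)|+|f(x)|\,\Big|\sum_iW_i(x)-1\Big|=O(\delta_n).$$

Here we used (C) and D(ii) for the terms with $|x_i-x|\le\delta_n$, D(iv) for the other terms of the first sum, and D(iii) for the last term. Together with (2.1), $h\to0$ and D(vi), this gives

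$$\tau_n^2+\tau_n\|b_n\|^2=O(n^{-2}h^{-3})=o(u_n).$$

Since

$$\lambda_n\le\tau_n,\qquad\sum_ik_{i,i}^{q/2}\le\tau_n^{q/2},\qquad\sum_id_i^2\le\tau_n\|b_n\|^2,$$

all three parts of (E) follow, and Theorem 2.3 applies. □
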